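# An accelerated gradient-difference method for saddle points with unknown ascent directions

Claude

*Autonomous unpublished manuscript*

**Abstract**
The analysis of the adaptive projection BFGS method of Yuan et al. (Numer. Algorithms, 2023) bounds gradient differences above and below by multiples $L$ and $\mu$ of the step. A function with this property on $\mathbb R^n$ has a unique stationary point, which need not be a minimizer. Steps along gradient differences find this point without knowing which directions to maximize, but they square the condition number $\kappa=L/\mu$. In this paper, a randomized gradient-difference method is proposed that avoids this loss on a large class of saddle problems. It uses exact gradients, the constant $L$ and $O(\log\kappa)$ stored vectors. For reducing the gradient norm by a factor $\epsilon$, the following is proved: ① on every function with the two-sided bound, the expected cost is $O(\kappa^2\log(1/\epsilon))$ gradients; ② if the function is $\mu$-strongly convex along an **unknown** subspace and $\mu$-strongly concave along its orthogonal complement, the expected cost is $O(\kappa\log\kappa\,\log(1/\epsilon))$, in every dimension and without second derivatives; ③ for $\epsilon\le1/(4\kappa)$ and large dimension, no randomized method can improve the bound in ② by more than a factor of order $\log\kappa$. The bound in ② extends to gradients that become $\mu$-strongly monotone after multiplication by an unknown matrix of norm at most one. The optimal order for the whole class in ① is not determined.

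**Keywords** Nonconvex functions · Saddle points · Symmetric nonlinear equations · Acceleration · Global convergence · Oracle complexity

## 1 Introduction

Consider the problem

$$\text{find } x\in\mathbb R^n \text{ such that } g(x)=0, \tag{1.1}$$

where $g=\nabla\varphi$ and $\varphi:\mathbb R^n\to\mathbb R$ is continuously differentiable. Saddle problems, Lagrange systems and discretized semilinear elliptic equations have this form. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb E$ is the expectation.

The global convergence proof of Yuan, Zhao, Liu and Chen [16] for their projection BFGS method uses both sides of the inequality

$$\mu\|x-x'\|\le\|g(x)-g(x')\|\le L\|x-x'\|,\qquad \forall x,x'\in\mathbb R^n. \tag{1.2}$$

Write $\kappa=L/\mu$. If $\varphi\in C^2$, then (1.2) keeps the eigenvalues of the Hessian outside $(-\mu,\mu)$, so the number of negative eigenvalues is constant. When a minimizer exists, this number is zero and $\varphi$ is strongly convex. The nonconvex problem contained in (1.2) is therefore the computation of a saddle point, with no information about which directions are to be minimized and which are to be maximized.

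Two cases can be solved with $O(\kappa\log(1/\epsilon))$ gradients. One is a quadratic $\varphi$, for which MINRES applies [11]. The other is a strongly convex–strongly concave $\varphi$ with a *given* splitting of the variables, for which the extragradient method applies [9, 15]. The first method depends on linearity. The second reverses the sign of the maximizing components at every step.

Other methods need no splitting. Li and Fukushima [7] used gradient differences in a globally and superlinearly convergent BFGS method for symmetric equations. Abernethy, Lai and Wibisono [1] proved linear convergence of gradient descent on $\|g\|^2$. In the strongly convex–strongly concave case, their bound is at least of order $\kappa^2\log(1/\epsilon)$ and also involves the Lipschitz constant of the Hessian. The closest work is that of Su, Zhang and Zhao [13, 14], who study this setting under the name of uniform nondegeneracy and develop first-order methods that require no splitting. No novelty is claimed here for linear convergence under (1.2), or for a bound of order $\kappa^2$.

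Two questions arise: ① can a method that does not know the splitting have a nearly linear dependence on $\kappa$ for nonquadratic functions, and ② how much is knowledge of the splitting worth? For strongly convex–strongly concave functions with an orthogonal splitting, this paper answers the first question affirmatively. The resulting bound is within one logarithmic factor of the extragradient bound for a known splitting. To the best of our knowledge, it is the first dimension-free bound of this kind. The result is stated for every function satisfying (1.2), in terms of a condition number $\chi$ that lies between $\kappa/2$ and $\kappa^2$ when the best constants are used.

Section 2 explains the construction and states the algorithm. Section 3 proves its global convergence and complexity. Section 4 gives a lower bound, Section 5 computes $\chi$ for three models, and Section 6 concludes.

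## 2 Motivation and algorithm

When its descent test fails, the method of [16] moves from $x_j$ along a gradient difference:

$$x_{j+1}=x_j+\frac{P_j}{\|g(\mathscr V_j)-g(x_j)\|^2}\,[g(\mathscr V_j)-g(x_j)], \tag{2.1}$$

where $\mathscr V_j$ is a trial point and $P_j>0$. Suppose that $\varphi$ is quadratic with nonsingular Hessian $A$, and that $\mathscr V_j=x_j-\alpha g(x_j)$ with $\alpha>0$. The direction in (2.1) is then $-\alpha Ag(x_j)$. It decreases $\|g\|$ whatever the signs of the eigenvalues, but the iteration is governed by $A^2$.

For a general function, this direction can be made the exact gradient of a merit function. Put

$$f=\frac{\varphi}{4L},\qquad h=\nabla f=\frac{g}{4L}.$$

For $x,b\in\mathbb R^n$, define

$$G(x,b)=\max_{u\in\mathbb R^n}\Big\{f(x)-f(x-u)-b^Tu-\tfrac12\|u\|^2\Big\}. \tag{2.2}$$

This is the gap between $f-b^T(\cdot)$ and its Moreau envelope, in the spirit of regularized gap functions [6]. By Lemma 1 below, the maximizer $v=v(x,b)$ and the gradient $y=\nabla_xG(x,b)$ satisfy

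$$v=h(x-v)-b,\qquad y=h(x)-h(x-v). \tag{2.3}$$

The function $G(\cdot,0)$ satisfies a Polyak–Łojasiewicz inequality but need not be convex. That inequality alone does not permit acceleration [17].

The additional fact to be used is the following. If $\varphi$ is strongly convex–strongly concave, an unknown reflection $\Omega$ satisfies $y^T\Omega v\ge\|v\|^2/(4\kappa)$. While $v$ stays nearly constant, $y$ has a steady component, and momentum accumulates it. The average of $y$ can vanish only if $y$ and $v$ oscillate together.

This suggests damping the oscillations of both vectors on every dyadic time scale. For an integer $M\ge1$, let

$$\gamma_i=2^{-i-2}\quad(0\le i\le M),\qquad w_0=\frac12,\qquad w_i=\frac1{2M}\quad(1\le i\le M). \tag{2.4}$$

The method stores discounted sums $m_i$ of the vectors $y$ and moving averages $e_i$ of the vectors $v$, both with rate $\gamma_i$. The vectors $m_i$ move the iterate, and the vectors $e_i$ determine $b$.

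Three known devices are used. Several momenta with different discount rates appear in [8]. Exponentially distributed step lengths, which remove a discretization error in expectation, come from [5, 18]. Finally, $v$ is estimated without bias by a randomly truncated telescoping sum [2, 12].

To define this estimate at a point $z$, draw an integer $N\ge0$ with $\Pr(N\ge l)=2^{-l}$ and compute

$$u_0=e_0,\qquad u_{l+1}=h(z-u_l)-b\quad(0\le l\le N+1),$$

$$\hat v=u_2+\sum_{l=1}^{N}2^l(u_{l+2}-u_{l+1}),\qquad \hat y=h(z)-b-\hat v. \tag{2.5}$$

The method runs in cycles. At each trial point $z$ there are two cases.

**Case (a):** the gradient norm has been halved since the cycle began. A new cycle starts at $z$ with empty memory.

**Case (b):** otherwise, a gradient-difference step is taken and the memory is updated:

$$x^+=z-\tfrac12\hat y,\qquad m_i^+=(1-\gamma_i)m_i+\hat y,\qquad e_i^+=e_i+\gamma_i(\hat v-e_i)\quad(0\le i\le M). \tag{2.6}$$

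---

**Algorithm 1** Multiscale gradient-difference method (MGD)

**step 1:** Choose $x_0\in\mathbb R^n$, $\epsilon\in(0,1)$ and an integer $M\ge1$. Set $x:=x_0$.

**step 2:** Set $r:=\|g(x)\|$. If $r\le\epsilon\|g(x_0)\|$, stop and return $x$. Otherwise begin a cycle with $m_i:=0$ and $e_i:=0$ for all $i$.

**step 3:** Draw $\tau$ from the exponential distribution with mean one. Set

$$z:=x-\frac\tau8\sum_{i=0}^Mw_im_i,\qquad b:=\sum_{i=0}^Mw_ie_i .$$

**step 4:** If $\|g(z)\|\le r/2$, set $x:=z$ and go to step 2.

**step 5:** Draw $N$ and compute $\hat v,\hat y$ by (2.5).

**step 6:** Update $x,m_i,e_i$ by (2.6) and go to step 3.

---

All random draws are independent. Since $\mathbb EN=1$, a pass through steps 3–6 uses four gradients on average.

## 3 Global convergence of MGD

The analysis uses the following assumptions.

**Assumption 1** The function $\varphi$ is continuously differentiable on $\mathbb R^n$, and (1.2) holds with $0<\mu\le L$.

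**Assumption 2** There are a number $\chi\ge1$ and a matrix $\Omega$ with $\|\Omega\|\le1$ such that, for all $x,x'\in\mathbb R^n$,

$$[g(x)-g(x')]^T\Omega(x-x')+\frac1L\|g(x)-g(x')\|^2\ge\frac L\chi\|x-x'\|^2. \tag{3.1}$$

**Remark 1** The algorithm does not use $\Omega$. Assumption 2 excludes no function that satisfies Assumption 1, because it always holds with $\Omega=0$ and $\chi=\kappa^2$. Conversely, if $g$ is $L$-Lipschitz, then (3.1) implies the lower bound in (1.2) with constant $L/(2\chi)$. If $\Omega^Tg$ is $\mu$-strongly monotone for some $\Omega$ with $\|\Omega\|\le1$, one can take $\chi=\kappa$.

**Lemma 1** *Suppose that Assumption 1 holds. The maximizer $v$ in (2.2) is the unique solution of the first equation in (2.3). With $y=h(x)-h(x-v)$,*

$$h(x)=v+y+b,\qquad \frac{\|v\|}{4\kappa}\le\|y\|\le\frac{\|v\|}4,\qquad 0\le G(x,b)\le\frac23\|h(x)-b\|^2. \tag{3.2}$$

*Moreover, $G$ is continuously differentiable, and its gradient $(y,-v)$ is 2-Lipschitz in $(x,b)$.*

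*Proof* The map $h$ is $\frac14$-Lipschitz. Hence the function maximized in (2.2) is strongly concave, and its stationarity condition is the first equation in (2.3). The first two claims in (3.2) follow from this equation and (1.2).

The maximized function vanishes at $u=0$ and is at most $[h(x)-b]^Tu-\frac38\|u\|^2$. This gives the bounds on $G$.

Let $\delta$ denote the difference between values at two arguments $(x,b)$. From (2.3), $\|\delta v\|\le\frac14(\|\delta x\|+\|\delta v\|)+\|\delta b\|$. Therefore

$$\|\delta v\|\le\tfrac13\|\delta x\|+\tfrac43\|\delta b\|,\qquad \|\delta y\|\le\tfrac12\|\delta x\|+\tfrac14\|\delta v\|\le\tfrac7{12}\|\delta x\|+\tfrac13\|\delta b\|.$$

The maximizer is unique and continuous, so the envelope theorem gives $\nabla G=(y,-v)$. The coefficients in the two bounds form a symmetric matrix with row sums at most $5/3$. Thus $\nabla G$ is 2-Lipschitz. □

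In the next three lemmas, fix a state $(x,(m_i),(e_i))$ and perform steps 3, 5 and 6, omitting the test in step 4. The vectors $v,y$ are evaluated at $(z,b)$. The symbol $\mathbb E_N$ denotes expectation over $N$ with $z$ fixed. Write

$$a_i=v-e_i,\qquad \hat a_i=\hat v-e_i,\qquad \sigma^2=\mathbb E_N\|\hat v-v\|^2 .$$

**Lemma 2** *Under Assumption 1,*

$$\mathbb E_N\hat v=v,\qquad \hat y-y=-(\hat v-v),\qquad \sigma^2\le\tfrac1{16}\|a_0\|^2. \tag{3.3}$$

*Proof* The recursion for $u_l$ is a contraction with factor $\frac14$. Hence $\|u_l-v\|\le4^{-l}\|a_0\|$ and $\|u_{l+2}-u_{l+1}\|\le\frac5{16}4^{-l}\|a_0\|$. By telescoping,

$$\hat v-v=\sum_{l\ge1}\big(2^l\mathbf 1_{\{N\ge l\}}-1\big)(u_{l+2}-u_{l+1}).$$

The $l$th coefficient has mean zero and second moment $2^l-1$. The series therefore converges in mean square and has mean zero. Minkowski's inequality gives

$$\sigma\le\frac5{16}\sum_{l\ge1}2^{-3l/2}\|a_0\|\le\frac14\|a_0\|.$$

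The identity for $\hat y$ follows from (2.5) and (3.2). □

Define the energy and the dissipation by

$$\mathcal E=G\Big(x,\sum_iw_ie_i\Big)+\frac12\sum_iw_i\|e_i\|^2+\frac1{16}\sum_iw_i\|m_i\|^2,$$

$$D=\|y\|^2+\sum_iw_i\gamma_i\big(\|a_i\|^2+\|m_i\|^2\big).$$

**Lemma 3** *Under Assumption 1,*

$$\mathbb E\,\mathcal E^+\le\mathcal E-\tfrac1{12}\,\mathbb ED. \tag{3.4}$$

*Proof* Let $\bar m=\sum_iw_im_i$ and $\phi(t)=G(x-t\bar m/8,b)$. The derivative $\phi'$ grows at most linearly. Integration by parts against $e^{-t}$ gives $\mathbb E\phi(\tau)-\phi(0)=\mathbb E\phi'(\tau)$, that is,

$$\mathbb EG(z,b)=G(x,b)-\tfrac18\,\mathbb E\,y^T\bar m. \tag{3.5}$$

Next, $b^+-b=\sum_iw_i\gamma_i\hat a_i$ and $\sum_iw_i=1$. Lemma 1 and convexity of the squared norm give

$$G(x^+,b^+)\le G(z,b)-\tfrac12y^T\hat y-\sum_iw_i\gamma_iv^T\hat a_i+\tfrac14\|\hat y\|^2+\sum_iw_i\gamma_i^2\|\hat a_i\|^2 .$$

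Also,

$$\tfrac12\big(\|e_i^+\|^2-\|e_i\|^2\big)=\gamma_ie_i^T\hat a_i+\tfrac12\gamma_i^2\|\hat a_i\|^2 .$$

Add these identities with weights $w_i$ to the preceding inequality. By Lemma 2 and $\gamma_i\le\frac14$,

$$\begin{aligned}
&\mathbb E_N\Big[G(x^+,b^+)+\tfrac12\sum_iw_i\big(\|e_i^+\|^2-\|e_i\|^2\big)\Big]\\
&\qquad\le G(z,b)-\tfrac14\|y\|^2-\tfrac58\sum_iw_i\gamma_i\|a_i\|^2+\tfrac{11}{32}\sigma^2 .
\end{aligned}\tag{3.6}$$

For the momenta,

$$\begin{aligned}
\mathbb E_N\|m_i^+\|^2-\|m_i\|^2&=2m_i^Ty-2\gamma_i\|m_i\|^2+\|y-\gamma_im_i\|^2+\sigma^2\\
&\le2m_i^Ty-\tfrac32\gamma_i\|m_i\|^2+2\|y\|^2+\sigma^2 .
\end{aligned}\tag{3.7}$$

Multiply (3.7) by $w_i/16$, sum over $i$, add (3.6), and average over $\tau$. By (3.5), the terms $y^T\bar m$ cancel. Thus

$$\mathbb E\,\mathcal E^+-\mathcal E\le\mathbb E\Big[-\tfrac18\|y\|^2-\tfrac58\sum_iw_i\gamma_i\|a_i\|^2-\tfrac3{32}\sum_iw_i\gamma_i\|m_i\|^2+\tfrac{13}{32}\sigma^2\Big].$$

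Finally, (3.3) says that $\sigma^2\le\frac12w_0\gamma_0\|a_0\|^2$. This proves (3.4). □

The next lemma is the source of the acceleration. It pairs each momentum with the part of $v$ that varies on the same time scale. Define

$$p_i=e_i-e_{i+1}\quad(0\le i<M),\qquad p_M=e_M,\qquad C=\sum_{i=0}^Mm_i^T\Omega p_i,$$

and put $q=2^{-M}\chi$.

**Lemma 4** *Under Assumptions 1 and 2, $|C|\le12M\mathcal E$ and*

$$\mathbb E_NC^+-C\ge\frac{\|v\|^2}{8\chi}-(12+q)MD. \tag{3.8}$$

*Proof* Since $G\ge0$ and $w_i\ge1/(2M)$,

$$|C|\le2\Big(\sum_i\|m_i\|^2\Big)^{1/2}\Big(\sum_i\|e_i\|^2\Big)^{1/2}\le\tfrac13\sum_i\|m_i\|^2+3\sum_i\|e_i\|^2\le12M\mathcal E .$$

Let $R=\sum_i\gamma_i(\|a_i\|^2+\|m_i\|^2)$. Then

$$\|y\|^2+R\le2MD,\qquad \|a_0\|^2\le4R,\qquad \sigma^2\le R/4. \tag{3.9}$$

Because $\sum_ip_i=e_0$, the update (2.6) gives

$$C^+-C=\hat y^T\Omega e_0-\sum_i\gamma_im_i^T\Omega p_i+\sum_i(m_i^+)^T\Omega(p_i^+-p_i). \tag{3.10}$$

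The three terms are estimated in turn.

*The first term.* Apply (3.1) to the points $z$ and $z-v$, whose gradients differ by $4Ly$. This gives $y^T\Omega v\ge\|v\|^2/(4\chi)-4\|y\|^2$. Since $e_0=v-a_0$,

$$\mathbb E_N\,\hat y^T\Omega e_0\ge\frac{\|v\|^2}{4\chi}-4\|y\|^2-\|y\|\|a_0\|\ge\frac{\|v\|^2}{4\chi}-\frac92\|y\|^2-2R. \tag{3.11}$$

*The second term.* For $i<M$, we have $p_i=a_{i+1}-a_i$ and $\gamma_i=2\gamma_{i+1}$. Hence

$$\gamma_i\|m_i\|\|p_i\|\le\gamma_i\|m_i\|^2+\tfrac12\gamma_i\|a_i\|^2+\gamma_{i+1}\|a_{i+1}\|^2 .$$

For $i=M$, we have $p_M=v-a_M$, and so

$$\gamma_M\|m_M\|\|p_M\|\le\tfrac12\gamma_M\big(\|m_M\|^2+\|a_M\|^2\big)+\frac{\|v\|^2}{8\chi}+2\chi\gamma_M^2\|m_M\|^2 .$$

Since $2\chi\gamma_M=q/2$, summation yields

$$\Big|\sum_i\gamma_im_i^T\Omega p_i\Big|\le\frac{\|v\|^2}{8\chi}+\frac{3+q}2R. \tag{3.12}$$

*The third term.* Here $p_i^+-p_i=\gamma_i\hat a_i-\gamma_{i+1}\hat a_{i+1}$, with the second summand absent when $i=M$. By Young's inequality, the absolute value of the third term is at most $\sum_i\gamma_i(\|m_i^+\|^2+\|\hat a_i\|^2)$. We have

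$$\mathbb E_N\|m_i^+\|^2\le2\|m_i\|^2+2\|y\|^2+\sigma^2,\qquad \mathbb E_N\|\hat a_i\|^2=\|a_i\|^2+\sigma^2,\qquad \sum_i\gamma_i\le\tfrac12 .$$

The expected absolute value is therefore at most

$$2R+\|y\|^2+\sigma^2\le\tfrac94R+\|y\|^2. \tag{3.13}$$

Substituting (3.11)–(3.13) into (3.10) gives

$$\mathbb E_NC^+-C\ge\frac{\|v\|^2}{8\chi}-\Big(6+\frac q2\Big)\big(\|y\|^2+R\big).$$

Now (3.8) follows from (3.9). □

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $M\ge1$. Define*

$$\Gamma=\min\Big\{1300\,(13+2^{-M}\chi)\,M\chi,\ \ 2700\,\kappa^2\Big\}. \tag{3.14}$$

*Then (1.1) has a unique solution $x^*$. Algorithm 1 stops almost surely, and its output satisfies*

$$\|g(x)\|\le\epsilon\|g(x_0)\|,\qquad \|x-x^*\|\le\epsilon\|g(x_0)\|/\mu .$$

*The expected number of gradient evaluations is at most $5\Gamma\lceil\log_2(1/\epsilon)\rceil$. In particular, for $M=\lceil\log_2(2\chi)\rceil$ it is*

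$$O\big(\chi\log(2\chi)\log(2/\epsilon)\big), \tag{3.15}$$

*with an absolute implied constant.*

*Proof* Condition on the starting point of a cycle, and let $H>0$ be the norm of $h$ there. Continue steps 3, 5 and 6 forever without the test in step 4, and index the iterations by $j\ge0$. This process agrees with the algorithm until the cycle ends. All its vectors have finite second moments, by induction from Lemmas 1 and 2.

The proof has three parts.

*The first part: a bound for $S=\sum_{j\ge0}\mathbb E\|v_j\|^2$.* The memory is initially zero, so $C_0=0$ and $\mathcal E_0\le\frac23H^2$. The energy is nonnegative. Lemma 3 therefore gives

$$\mathbb E\,\mathcal E_k\le\tfrac23H^2\quad(k\ge0),\qquad \sum_{j\ge0}\mathbb ED_j\le8H^2. \tag{3.16}$$

Sum (3.8) over $j<k$ and use $|C_k|\le12M\mathcal E_k$:

$$\frac1{8\chi}\sum_{j<k}\mathbb E\|v_j\|^2\le\mathbb EC_k+(12+q)M\sum_{j<k}\mathbb ED_j\le8(13+q)MH^2 .$$

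Separately, (3.2) gives $\|v_j\|^2\le16\kappa^2D_j$. Hence

$$S\le\min\{64(13+q)M\chi,\ 128\kappa^2\}\,H^2. \tag{3.17}$$

*The second part: the length of a cycle.* By convexity,

$$\|e_{i,j+1}\|^2\le(1-\gamma_i)\|e_{i,j}\|^2+\gamma_i\|\hat v_j\|^2 .$$

Since $e_{i,0}=0$, summation gives $\sum_j\|e_{i,j}\|^2\le\sum_j\|\hat v_j\|^2$. The same bound holds for the convex combination $b_j$. Moreover, $\sigma_j^2\le D_j/2$. By Lemma 2 and (3.16),

$$\sum_j\mathbb E\|b_j\|^2\le S+4H^2 .$$

From (3.2), $\|h(z_j)\|\le\frac54\|v_j\|+\|b_j\|$. Thus $\|h(z_j)\|^2\le\frac94\big(\frac54\|v_j\|^2+\|b_j\|^2\big)$, and

$$\sum_j\mathbb E\|h(z_j)\|^2\le\tfrac{81}{16}S+9H^2 .$$

Let $T$ be the first $j$ with $\|h(z_j)\|\le H/2$. Every index $j<T$ contributes more than $H^2/4$ to $\sum_j\|h(z_j)\|^2$. Together with (3.17), this gives

$$\mathbb ET\le\frac{81S}{4H^2}+36\le\Gamma. \tag{3.18}$$

*The third part: the total cost.* The draw $N_j$ is independent of the event $\{T>j\}$. A cycle therefore uses at most $4\Gamma+1$ gradients in expectation, including its final test. There are at most $\lceil\log_2(1/\epsilon)\rceil$ cycles. Adding the evaluation at $x_0$ gives the stated cost and almost sure termination.

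If the cycles are continued without stopping, the gradients at their starting points tend to zero. By (1.2), these points form a Cauchy sequence, and its limit solves (1.1). Uniqueness and the distance bound also follow from (1.2). □

**Remark 2** The value of $\chi$ need not be known accurately. Given any upper bound $\bar\chi\ge\chi$, the choice $M=\lceil\log_2(2\bar\chi)\rceil$ costs $O(\chi\log(2\bar\chi)\log(2/\epsilon))$. For every $M$, the cost is also $O(\kappa^2\log(2/\epsilon))$.

## 4 Optimality of MGD

This section shows that (3.15) is optimal up to the factor $\log(2\chi)$. Bounds of this type for linear equations are classical for deterministic methods [10], and techniques for randomized matrix–vector algorithms are also known [3]. A direct proof is included so that the upper and lower bounds refer to the same model.

An algorithm may be randomized, may know $L$ and $\mu$, and may evaluate $(\varphi,g)$ at arbitrary points. Its output counts as one of these points.

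**Theorem 2** *Let $\kappa>1$, $\rho=(\kappa-1)/(\kappa+1)$, and let $K\ge1$ be an integer. For all sufficiently large $n$ and every randomized algorithm, there is a quadratic $\varphi$ on $\mathbb R^{2n}$ that satisfies Assumptions 1 and 2 with $L/\mu=\chi=\kappa$ and has the following property. With probability at least $1/2$, each of the first $K$ evaluation points satisfies*

$$\|g(x)\|>\frac{\rho^K}{2\sqrt\kappa}\,\|g(0)\|. \tag{4.1}$$

*Proof* Fix a unit vector $c\in\mathbb R^n$. For a Haar distributed orthogonal matrix $U$, put

$$\varphi(u,u')=(u')^T[(I-\rho U)u-c].$$

The eigenvalues of its Hessian $A$ have absolute values in $[1-\rho,1+\rho]$. Both assumptions hold with $\mu=1-\rho$, $L=1+\rho$ and $\Omega=\operatorname{sign}(A)$. Also,

$$\|g(0)\|=1,\qquad \|g(u,u')\|\ge\|(I-\rho U)u-c\|.$$

An evaluation is determined by the forward product $Uu$ and the backward product $U^Tu'$. We reveal both.

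Fix the random choices of the algorithm. At any time, $U$ is known on a subspace $\mathcal D$, initially $\{0\}$. A product that gives new information adds a pair of unit vectors $(d,d')$ with $d'=Ud$, $d\perp\mathcal D$ and $d'\perp U\mathcal D$.

In a forward product, $d$ is determined by the past, and $d'$ is conditionally uniform on the unit sphere of $(U\mathcal D)^\perp$. In a backward product, $d'$ is determined by the past, and $d$ is conditionally uniform on the unit sphere of $\mathcal D^\perp$.

Consider the span of $c$, $\mathcal D$, $U\mathcal D$ and the determined vector. Its dimension is at most $4K$. The squared norm of the projection of the random vector onto this span has conditional mean at most $4K/(n-2K)$. Fix $\delta>0$. By Markov's inequality, all these projections, at most $2K$ in number, have norm at most $\delta$ with probability at least

$$1-\frac{8K^2}{(n-2K)\delta^2}. \tag{4.2}$$

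Work on this event. The constants in $O(\delta)$ below depend only on $K$ and $\rho$.

Start with $\ell=c$, and update this vector by

$$\ell^+=\ell+\rho^{-1}(d^T\ell)\,d'\quad\text{(forward)},\qquad \ell^+=\ell+\rho\,(d'^T\ell)\,d\quad\text{(backward)}.$$

Then $\|\ell\|\le(1+1/\rho)^{2K}$, and before each product $\ell$ lies in the span considered above. An update makes $(d-\rho d')^T\ell^+=O(\delta)$ for the new pair. It changes the inner products with $c$ and with the earlier pairs by $O(\delta)$. At the end, therefore,

$$c^T\ell=1+O(\delta),\qquad (d-\rho d')^T\ell=O(\delta)\quad\text{for every recorded pair}. \tag{4.3}$$

Let $\Pi$ be the squared distance from $\ell$ to $\mathcal D$, so that initially $\Pi=1$. A backward product does not increase $\Pi$, because the added vector belongs to the new subspace. For a forward product, $(d^T\ell)^2\le\Pi$, and hence

$$\Pi^+=\Pi+(\rho^{-2}-1)(d^T\ell)^2+O(\delta)\le\rho^{-2}\Pi+O(\delta).$$

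Thus the final value satisfies $\Pi\le\rho^{-2K}+O(\delta)$.

The recorded vectors $d$ are orthonormal, and so are the vectors $d'$. By (4.3), the projection of $\ell$ onto $\mathcal D$ has norm at most $\rho\|\ell\|+O(\delta)$. It follows that

$$(1-\rho^2)\|\ell\|^2\le\rho^{-2K}+O(\delta). \tag{4.4}$$

Now let $(u,u')$ be any of the $K$ evaluation points, so that $u\in\mathcal D$. If $\|(I-\rho U)u-c\|>1$, then (4.1) holds. Otherwise $\|u\|\le2/(1-\rho)$, and (4.3) gives $\ell^T(I-\rho U)u=O(\delta)$. By (4.3) and (4.4),

$$\|(I-\rho U)u-c\|\ge\frac{1-O(\delta)}{\|\ell\|}\ge\sqrt{1-\rho^2}\,\rho^K-O(\delta).$$

Since $\sqrt{1-\rho^2}=2\sqrt\kappa/(\kappa+1)\ge\kappa^{-1/2}$, a sufficiently small $\delta$ gives (4.1). Choose $n$ so large that (4.2) is at least $1/2$. Averaging over the random choices of the algorithm yields a fixed $U$ with the required property. □

**Remark 3** Let $x_0=0$ and $\epsilon\le1/(4\kappa)$. Since $\ln(1/\rho)\le2/(\kappa-1)$, the factor in (4.1) is at least $\epsilon$ whenever $K\le\frac{\kappa-1}4\ln(1/\epsilon)$. In sufficiently large dimension, every randomized algorithm that reaches this accuracy therefore needs at least $\frac{\kappa-1}8\ln(1/\epsilon)$ evaluations in expectation on some instance.

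## 5 Applications for saddle point models

In this section, $g$ is assumed to be $L$-Lipschitz. It suffices to verify (3.1), since Assumption 1 then follows from Remark 1.

**Corollary 1 (unknown splitting)** *Suppose that there is a subspace $E_+$ such that $\varphi$ is $\mu$-strongly convex on every translate of $E_+$ and $\mu$-strongly concave on every translate of $E_-=E_+^\perp$. Let $\kappa=L/\mu\ge2$. With $M=\lceil\log_2(2\kappa)\rceil$ and no information about $E_+$, Algorithm 1 uses*

$$O\big(\kappa\log\kappa\,\log(2/\epsilon)\big)$$

*gradients in expectation. For $\epsilon\le1/(4\kappa)$ and sufficiently large dimension, every randomized method needs at least a constant multiple of $\kappa\log(1/\epsilon)$ evaluations in expectation on some function of this class.*

*Proof* Write $x-x'=s_++s_-$ with $s_\pm\in E_\pm$, and put $Q=\frac\mu2(\|s_+\|^2+\|s_-\|^2)$. Strong convexity and strong concavity, applied first at $x'$ and then at $x$, give

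$$g(x')^T(s_+-s_-)+Q\le\varphi(x'+s_+)-\varphi(x'+s_-)\le g(x)^T(s_+-s_-)-Q.$$

Hence

$$[g(x)-g(x')]^T(s_+-s_-)\ge\mu\big(\|s_+\|^2+\|s_-\|^2\big). \tag{5.1}$$

So (3.1) holds with $\chi=\kappa$ and the reflection $\Omega:s_++s_-\mapsto s_+-s_-$. Theorem 1 gives the upper bound.

The quadratics in Theorem 2 belong to the class, with $E_+$ the positive spectral subspace of the Hessian. Remark 3 gives the lower bound. □

If $E_+$ and $E_-$ are complementary but not orthogonal, (5.1) still holds. Let $\Sigma$ be the map $s_++s_-\mapsto s_+-s_-$. Then (3.1) holds with $\Omega=\Sigma/\|\Sigma\|$ and $\chi=2\|\Sigma\|L/\mu$.

**Nonresonant semilinear equations.** Consider $Ax=\nabla\psi(x)$, where $A$ is symmetric, $\psi\in C^2$ and $aI\preceq\nabla^2\psi\preceq a'I$. Suppose that $A$ has no eigenvalue in $(a-\mu,a'+\mu)$. This nonresonance condition goes back to Dolph [4].

The function $\varphi(x)=\frac12x^TAx-\psi(x)$ has the splitting of Corollary 1, with $E_+$ spanned by the eigenvectors whose eigenvalues are at least $a'+\mu$. Thus $\chi=L/\mu$, however large $a'-a$ is compared with $\mu$. The algorithm needs only products with $A$ and values of $\nabla\psi$. It computes no eigenvectors or spectral projectors.

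**Lagrange systems with a nonconvex objective.** The second term in (3.1) admits functions that are not convex–concave in the given variables. Let

$$\varphi(u,\lambda)=\psi(u)+\lambda^T(Bu-c),\qquad \|B^T\lambda\|\ge\beta\|\lambda\|\quad\text{for all }\lambda,$$

with $\beta>0$. Suppose that $\psi_1(u)=\psi(u)+\|Bu\|^2/(4L)$ is $\nu$-strongly convex. Then (3.1) holds with

$$\Omega=\operatorname{diag}(I,-I),\qquad \chi=\max\Big\{\frac{2L}\nu,\ \frac{9L^2}{2\beta^2}\Big\}. \tag{5.2}$$

To see this, let $(s,p)$ be the difference of two points. Let $t$ and $d$ be the corresponding differences of $\nabla\psi_1$ and $\nabla_u\varphi$. Since $\|B\|\le L$, the gradient of $\psi_1$ is $\frac32L$-Lipschitz. By strong convexity and cocoercivity, the left side of (3.1) satisfies

$$s^Tt+\frac{\|Bs\|^2}{2L}+\frac{\|d\|^2}L\ge\frac\nu2\|s\|^2+\frac1L\Big(\frac{\|t\|^2}3+\frac{\|Bs\|^2}2+\|d\|^2\Big).$$

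Moreover, $B^Tp=d-t+B^TBs/(2L)$, so $\beta\|p\|\le\|d\|+\|t\|+\|Bs\|/2$. By the Cauchy inequality, the bracket is at least $\frac29\beta^2\|p\|^2$. This proves (5.2).

## 6 Conclusions and future works

This paper studies the cost of finding the stationary point of a nonconvex function under the two-sided gradient bound used in [16]. The proposed randomized method has the following properties: (i) it converges globally on the whole class, using only gradients and the constant $L$; (ii) with memory of order $\log(2\chi)$, its expected cost is $O(\chi\log(2\chi)\log(2/\epsilon))$, which is optimal in terms of $\chi$ up to one logarithm at high accuracy and in large dimension; (iii) for strongly convex–strongly concave functions with an unknown orthogonal splitting, one can take $\chi=\kappa$. The constants have not been optimized, and no numerical experiments are reported.

The following questions remain open here: (i) the worst-case order over all functions satisfying (1.2), which Theorems 1 and 2 only place between $\kappa$ and $\kappa^2$; (ii) whether the factor $\log(2\chi)$ is necessary; (iii) whether a deterministic method can attain the same bound; (iv) whether Lemma 4 extends to a matrix $\Omega$ that varies with $x$.
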